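\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Obs}{\mathrm{Obs}}
\newcommand{\Safe}{\mathrm{Safe}}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\ph}{\mathrm{ph}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title[Decentralized Critical Observers under Hidden Interactions]{Finite--State Decentralized Critical Observers under Hidden Interactions: A Decidability Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

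\begin{abstract}
A decentralized critical observer of a network of Finite State Machines (FSMs) consists of finite--state local observers, which do not communicate, and a static coordinator, which reads their states and reports whether some machine is in a critical state. Such an observer is known to exist for every critically observable network whose machines are fully observed. We study networks whose machines may also synchronize on hidden labels, assuming that each local observer reads labels of a single machine. We classify all signatures, that is, all choices of the alphabets of the machines and of the observers. The classification depends on one configuration of labels, called a knot, which can be detected in polynomial time. For every signature without a knot, the existence of a decentralized critical observer is decidable in nondeterministic logarithmic space, and an explicit family of observers contains a solution whenever there is one. For every signature with a knot, the problem is undecidable, even for critically observable networks of deterministic FSMs. This already happens for a ring of four machines with four labels, one of them hidden. The same dichotomy holds for diagnosis with finite delay. Finally, we determine the signatures for which every critically observable network has a decentralized critical observer.
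\end{abstract}

\maketitle

\section{Introduction}

Safety--critical systems are often assembled from many components, each with its own sensors. To monitor such a system one has to decide on line whether some component has entered a critical state. A central observer needs the global order of all sensor readings, and this order is rarely available in a distributed implementation. It is therefore important to know when local observers can do the same job.

Pola, Pezzuti, De Santis and Di Benedetto \cite{Pola} settled this question for networks of Finite State Machines (FSMs) in which every label is observed. The observer of such a network is the composition of the observers of its machines. Hence every critically observable network can be monitored by a bank of local observers and a static OR coordinator. Masopust \cite{Masopust} pointed out that this identity fails when machines synchronize on unobservable labels. Three questions then arise. For which interconnections is decentralization still always possible? For which ones can its possibility be decided? What should the local observers compute?

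In this paper we answer these questions for every \emph{signature}. A signature lists the alphabet of each machine and the set of labels read by each local observer. We assume that each of the latter sets lies in the alphabet of some machine. This covers the networks of \cite{Pola}, their partially observed versions, and the classical case of a single plant watched from several sites. Local observers are finite--state and do not communicate. The coordinator is any function of their current states.

Our main result is a dichotomy. We cut a signature repeatedly, either along a single label or along a set of labels that one site observes. Two kinds of pieces are harmless. In a piece of the first kind, every machine is entirely visible from some site, as in \cite{Pola}. In a piece of the second kind, one site reads a word and the other sites can add nothing but numbers of occurrences. A piece that cannot be cut further and is of neither kind is called a \emph{knot}. We prove the following.
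\begin{itemize}
\item For every signature without a knot, the existence of a decentralized critical observer is decidable in nondeterministic logarithmic space (NL), hence in polynomial time. It is PSPACE--complete when the knot--free signature is part of the input (Theorem \ref{th:dec}). An explicit family of observers contains a solution whenever one exists (Theorem \ref{th:univ}).
\item For every signature with a knot, the problem is undecidable, even for critically observable networks of deterministic FSMs (Theorem \ref{th:undec}).
\item Every critically observable network of a given signature has a decentralized critical observer if and only if, for each group of machines connected by hidden labels, one site reads all the observable labels of the group (Theorem \ref{th:free}).
\end{itemize}
All three statements also hold for diagnosers, which may report a critical situation after a bounded delay. Earlier work, and the ideas taken from it, are discussed in the last section.

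Section \ref{sec:model} sets up the model and defines knots. Section \ref{sec:design} treats signatures without knots and Section \ref{sec:undec} those with knots. Section \ref{sec:free} determines when decentralization is always possible. Section \ref{sec:appl} applies the results to some common structures, and Section \ref{sec:disc} contains the discussion.

\section{Networks of Finite State Machines with hidden interactions}
\label{sec:model}

\subsection{Notation and preliminary definitions}

We write $[n;m]$ for the set of integers from $n$ to $m$. For a word $w$, the number of occurrences of $\sigma$ is $|w|_\sigma$, and $P_A(w)$ is obtained by erasing the symbols outside $A$. For $k\ge1$ and $p,q\in\mathbb N$ we write $p\equiv_k q$ if $p=q$, or if $p,q\ge k$ and $k$ divides $p-q$. This equivalence has $2k$ classes, and it is refined by $\equiv_{k'}$ when $k$ divides $k'$. If $L$ is regular, the set $\{|w|_\sigma : w\in L\}$ is ultimately periodic, hence a union of $\equiv_k$--classes for some $k$.

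If $u\in A^*$ and $v\in B^*$ have the same projection on $A\cap B$, there is $w\in(A\cup B)^*$ with $P_A(w)=u$ and $P_B(w)=v$. To obtain it, insert in each gap of the common projection the corresponding factor of $u$ and then that of $v$. We call this operation \emph{gluing}.

\subsection{Networks and signatures}

An FSM is a tuple $M=(X,X^0,\Sigma,\delta,C)$ with a finite set of states $X$, initial states $X^0\subseteq X$, a finite set of labels $\Sigma$, a transition map $\delta:X\times\Sigma\to2^X$ and critical states $C\subseteq X$. It is deterministic if $|X^0|=1$ and $|\delta(x,\sigma)|\le 1$ for all $x,\sigma$. Runs start in $X^0$, and the trace of a run is its sequence of labels. We denote by $\Safe(M)$ the set of traces of runs that end outside $C$. For $D\in\mathbb N$, we denote by $\Crit_D(M)$ the set of traces of runs that end with $D+1$ consecutive critical states.

A network $\cN=\{M_1,\dots,M_N\}$ of FSMs with alphabets $\Sigma_i$ behaves as the parallel composition $\mathbf M(\cN)$, whose alphabet is $\Sigma=\bigcup_i\Sigma_i\neq\varnothing$. A transition with label $\sigma$ is taken jointly by all the machines with $\sigma\in\Sigma_i$, while the others do not move. As in \cite{Pola}, a state of $\mathbf M(\cN)$ is critical if one of its components is. We abbreviate $\Safe(\mathbf M(\cN))$ and $\Crit_D(\mathbf M(\cN))$ to $\Safe$ and $\Crit_D$. Then
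\begin{equation}\label{eq:safe}
\Safe=\{w\in\Sigma^* : P_{\Sigma_i}(w)\in\Safe(M_i)\text{ for all }i\}.
\end{equation}

\begin{definition}
A \emph{signature} is a tuple $(\Sigma_1,\dots,\Sigma_N;O_1,\dots,O_m)$ of finite sets, with $m\ge1$, such that every $O_j$ is contained in some $\Sigma_i$. The set $O_j$ is the \emph{view} of \emph{site} $j$. Labels in $\Sigma_o=\bigcup_jO_j$ are \emph{observable} and the others are \emph{hidden}. A network has this signature if its alphabets are $\Sigma_1,\dots,\Sigma_N$.
\end{definition}

We speak of \emph{standard sensing} when $m=N$ and $O_i=\Sigma_i\cap\Sigma_o$ for all $i$. The setting of \cite{Pola} is standard sensing with $\Sigma_o=\Sigma$.

\subsection{Critical observers and diagnosers}

\begin{definition}
A \emph{decentralized observer} consists of complete deterministic finite automata $\Obs_j$ over $O_j$, with state sets $Z_j$ for $j\in[1;m]$, and a \emph{coordinator} $F:Z_1\times\dots\times Z_m\to\{0,1\}$. For $w\in\Sigma^*$, let $z_j(w)$ be the state of $\Obs_j$ after $P_{O_j}(w)$, and let $z(w)=(z_1(w),\dots,z_m(w))$. The output on $w$ is $F(z(w))$.

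The observer has \emph{delay} $D$ for $\cN$ if its output is $0$ on $\Safe$ and $1$ on $\Crit_D$. It is a \emph{decentralized critical observer} if it has delay $0$, and a \emph{decentralized diagnoser} if it has delay $D$ for some $D$.
\end{definition}

Every decentralized critical observer is thus a decentralized diagnoser. By the subset construction, a central observer that reads all of $\Sigma_o$ can achieve delay $D$ exactly when
\begin{equation}\label{eq:central}
P_{\Sigma_o}(\Safe)\cap P_{\Sigma_o}(\Crit_D)=\varnothing .
\end{equation}
The network is \emph{critically observable} if \eqref{eq:central} holds for $D=0$, and \emph{diagnosable} if it holds for some $D$. When critical states model permanent faults, the latter is the usual requirement of detection within a bounded number of steps \cite{Sampath}.

The next example shows why coordinators other than OR are needed.

\begin{example}
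Let $\Sigma_1=\{a,a',h\}$ and $\Sigma_2=\{b,h\}$, with standard sensing and only $h$ hidden. Let $M_2$ generate the prefixes of $(bhh)^*$, with no critical state. Let $M_1$ generate the prefixes of the words $h^{2n-1}a^pa'$, and be critical exactly after such a word with $n+p$ odd. When $a'$ occurs, site $2$ has seen $b^n$. A decentralized critical observer is therefore obtained by comparing two parities. An OR coordinator cannot work, since every local observation also arises from a safe run.
\end{example}

\subsection{Knots}

Let $G$ be the graph on $\Sigma$ in which two distinct labels are adjacent if some $\Sigma_i$ contains both. A set of labels is called connected if it is empty or induces a connected subgraph of $G$.

\begin{definition}
A \emph{cut} is a set of labels that has at most one element or is contained in a view. A set $S\subseteq\Sigma$ is
\begin{itemize}
\item \emph{irreducible} if $S\setminus T$ is connected for every cut $T$;
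\item \emph{covered} if every set $\Sigma_i\cap S$ is contained in a view;
\item \emph{single--reader} if one view contains all the sets $O_j\cap S$ that have at least two elements.
\end{itemize}
A \emph{knot} is an irreducible set that is neither covered nor single--reader.
\end{definition}

Alphabets, views and cuts are cliques of $G$. We can therefore use a variant of the decomposition by clique separators \cite{Tarjan}.

\begin{proposition}\label{pr:tree}
Given a signature, one can compute in polynomial time a tree, and an irreducible set $S_t\subseteq\Sigma$ for each node $t$, such that:

(i) every clique of $G$ is contained in some $S_t$;

(ii) for each label $\sigma$, the nodes $t$ with $\sigma\in S_t$ form a subtree;

(iii) $S_s\cap S_t$ is a cut whenever $s$ and $t$ are adjacent.

\noindent The signature has a knot if and only if some $S_t$ is a knot.
\end{proposition}

\begin{proof}
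We decompose sets $S$ recursively, starting from $\Sigma$. An irreducible set gives a single node. Otherwise there are a cut $T\subseteq S$ and a partition of $S\setminus T$ into nonempty sets $A,B$ with no edge between them. Decompose $A\cup T$ and $B\cup T$. Since $T$ is a clique, each of the two trees has a node containing $T$, and we join these nodes. Properties (i)--(iii) follow by induction.

Charge each split to a pair in $A\times B$. Two nonadjacent labels lie together in at most one half of any split, so no pair is charged twice. Hence there are at most $|\Sigma|^2$ splits. Cuts with at most one element can be tested one by one. If $T\subseteq O_j$ disconnects $S$, some component of $S\setminus T$ misses the clique $O_j$. It is then a component of $S\setminus O_j$, and its neighbourhood in $S$ is again a cut that disconnects $S$. So it suffices to test the neighbourhoods of the components of the sets $S\setminus O_j$.

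An irreducible subset of $S$ lies in one half of any split of $S$. Thus every irreducible set lies in some $S_t$. The last claim follows, since being covered and being single--reader are inherited by subsets.
\end{proof}

\section{Design of decentralized observers in the absence of knots}
\label{sec:design}

Throughout this section the signature has no knot, and we fix a tree as in Proposition \ref{pr:tree}. We first construct observers $\Obs^k$, $k\geq 1$, which look for a safe behaviour of each piece and compare the pieces through counters modulo $\equiv_k$. We then show that no decentralized observer does better than all of them. Finally, we decide whether a suitable $k$ exists.

If $S_t$ is covered, put $Q_t=S_t$. Otherwise $S_t$ is single--reader. In that case choose a site $j(t)$ whose view witnesses this, and put $Q_t=O_{j(t)}\cap S_t$. In both cases, for every site $j$,
\begin{equation}\label{eq:Q}
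T\subseteq S_t\cap O_j\ \text{ and }\ |T|\ge2\quad\Longrightarrow\quad T\subseteq Q_t .
\end{equation}
Let $K_t$ be the regular language of the words $u\in S_t^*$ such that $P_{\Sigma_i}(u)\in\Safe(M_i)$ for all $i$ with $\Sigma_i\subseteq S_t$. By \eqref{eq:safe} and Proposition \ref{pr:tree}(i), we have $w\in\Safe$ if and only if $P_{S_t}(w)\in K_t$ for all $t$.

\begin{definition}
A \emph{$k$--explanation} of $w\in\Sigma^*$ is a family of words $u_t\in K_t$ such that, for all nodes $s,t$:

(E1) $P_{Q_t}(u_t)=P_{Q_t}(w)$;

(E2) $|u_s|_\sigma\equiv_k|u_t|_\sigma$ for $\sigma\in S_s\cap S_t$, and $|u_t|_\sigma\equiv_k|w|_\sigma$ for $\sigma\in S_t\cap\Sigma_o$.

\noindent The set of words that have a $k$--explanation is denoted by $\Ex_k$.
\end{definition}

Taking $u_t=P_{S_t}(w)$ shows that $\Safe\subseteq\Ex_k$.

\begin{proposition}\label{pr:obsk}
For every $k$ one can construct a decentralized observer $\Obs^k$ whose output is $0$ exactly on $\Ex_k$.
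\end{proposition}

\begin{proof}
Site $j$ keeps track of the following data:

(a) the $\equiv_k$--class of $|w|_\sigma$, for each $\sigma\in O_j$;

(b) whether $P_{\Sigma_i}(w)\in\Safe(M_i)$, for each $i$ with $\Sigma_i\subseteq O_j$;

(c) for each node $t$ with $S_t$ not covered and $j(t)=j$, the set of vectors of $\equiv_k$--classes of $(|u|_\sigma)_{\sigma\in S_t}$, where $u$ ranges over the words of $K_t$ with $P_{Q_t}(u)=P_{Q_t}(w)$.

A finite automaton reading $P_{O_j}(w)$ can do this. For (c), equip an automaton for $K_t$ with counters modulo $\equiv_k$, treat the labels outside $Q_t$ as silent, and apply the subset construction.

If $S_t$ is covered, (E1) forces $u_t=P_{S_t}(w)$. Then (b) tells whether $u_t\in K_t$, and (a) gives its vector of classes. For the other nodes, (c) lists the possible vectors. The coordinator outputs $0$ if one vector can be chosen at each node so that (E2) holds.
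\end{proof}

The words of an explanation need not fit together into a run. The next lemma shows that, for suitable $k$, they can be adjusted to fit in a way that given local observers do not notice.

\begin{lemma}\label{le:repair}
For every decentralized observer there is $k$ with the following property: for each $w\in\Ex_k$ there is $w'\in\Safe$ with $z(w')=z(w)$.
\end{lemma}

\begin{proof}
For $\zeta\in Z_1\times\dots\times Z_m$, let $K_t(\zeta)$ be the set of $u\in K_t$ such that $z_j(u)=\zeta_j$ for all $j$ with $O_j\subseteq S_t$. Choose a root, and let $A_t$ be the union of the sets $S_s$ in the subtree of $t$. Define the regular language
\[
U_t(\zeta)=\{u\in A_t^* : P_{S_s}(u)\in K_s(\zeta)\text{ for all $s$ in the subtree of }t\}.
\]
Choose $k$ so that each of the finitely many sets $\{|u|_\sigma : u\in U_t(\zeta)\}$ is a union of $\equiv_k$--classes. Passing to a multiple, we may also assume that $z_j(u)$ depends only on the class of $|u|_\sigma$ whenever $O_j=\{\sigma\}$.

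Let $(u_t)$ be a $k$--explanation of $w$, and put $\zeta=z(w)$. Then $u_t\in K_t(\zeta)$. Indeed, for a view $O_j\subseteq S_t$, the equality $z_j(u_t)=\zeta_j$ follows from \eqref{eq:Q} and (E1) if $|O_j|\ge2$, and from (E2) otherwise.

We show, from the leaves upwards, that there is $\hat u_t\in U_t(\zeta)$ with $P_{S_t}(\hat u_t)=u_t$. Let $s$ be a child of $t$ and let $T=S_s\cap S_t$. We claim that some $v_s\in U_s(\zeta)$ satisfies $P_T(v_s)=P_T(u_t)$.
\begin{itemize}
\item If $T=\varnothing$, take $v_s=\hat u_s$.
\item If $|T|\ge2$, the cut $T$ lies in a view, so $T\subseteq Q_s\cap Q_t$ by \eqref{eq:Q}. By (E1), $P_T(\hat u_s)=P_T(w)=P_T(u_t)$, and we take $v_s=\hat u_s$.
\item If $T=\{\sigma\}$, then $|\hat u_s|_\sigma\equiv_k|u_t|_\sigma$ by (E2). By the choice of $k$, some $v_s\in U_s(\zeta)$ has $|v_s|_\sigma=|u_t|_\sigma$.
\end{itemize}
By Proposition \ref{pr:tree}(ii), the labels that $A_s$ shares with $S_t$ or with the subtree of another child all belong to $T$. So the words $v_s$ can be glued to $u_t$ one after the other, which gives $\hat u_t$.

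Every alphabet and every view lies in some $S_t$. Hence the word $w'$ obtained at the root belongs to $\Safe$ and satisfies $z(w')=\zeta$.
\end{proof}

\begin{theorem}\label{th:univ}
A network whose signature has no knot has a decentralized observer with delay $D$ if and only if $\Ex_k\cap\Crit_D=\varnothing$ for some $k$. In that case $\Obs^k$ is such an observer.
\end{theorem}

\begin{proof}
Sufficiency follows from Proposition \ref{pr:obsk} and $\Safe\subseteq\Ex_k$. Conversely, given an observer with delay $D$, take $k$ from Lemma \ref{le:repair}. The output of this observer is then $0$ on $\Ex_k$ and $1$ on $\Crit_D$.
\end{proof}

To test this condition we build a nondeterministic automaton $\cA$. Put $\sigma_t=\sigma$ for $\sigma\in Q_t$, and let $\sigma_t$ be a new symbol for $\sigma\in S_t\setminus Q_t$. The automaton $\cA$ is the parallel composition of $\mathbf M(\cN)$ with one automaton for each $K_t$, in which every $\sigma$ is renamed $\sigma_t$. It also has a flag. The flag may be raised, initially or on any transition, when the state reached by $\mathbf M(\cN)$ is critical. It is never lowered, and while it is raised only critical states of $\mathbf M(\cN)$ are allowed. A transition is \emph{marked} if its label is in $\Sigma$ and the flag is raised at its source. A state is accepting if the flag is raised and the automata of all the $K_t$ accept.

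By gluing, the accepting paths with at least $D$ marked transitions project exactly onto the tuples $(w,(u_t))$ with $w\in\Crit_D$ and $u_t\in K_t$ that satisfy (E1). For a path $\pi$, condition (E2) reads
\[
|\pi|_\alpha\equiv_k|\pi|_\beta\qquad\text{for all }(\alpha,\beta)\in\Pi,
\]
where $\Pi$ is a list of pairs of symbols that depends only on the signature and has polynomial length. Call such a path \emph{$k$--balanced}.

By Theorem \ref{th:univ}, there is no decentralized critical observer if and only if $\cA$ has a $k$--balanced accepting path for every $k$. Since $k$ can be replaced by any multiple, there is no decentralized diagnoser if and only if for every $k$ there is such a path with at least $k$ marked transitions.

The next lemma adapts a known criterion for the separability of semilinear sets \cite{CG,CCLP,RKZ}. Put $\Delta(\pi)=(|\pi|_\alpha-|\pi|_\beta)_{(\alpha,\beta)\in\Pi}$. We use the fact that a path in a graph with $n$ vertices splits into simple cycles and a \emph{short path}, of length at most $n^2$, with the same endpoints and the same set of vertices. To see this, delete simple cycles as long as this can be done without deleting the first occurrence of a vertex.

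\begin{lemma}\label{le:cycles}
The following are equivalent, both with and without the bracketed conditions.

(i) For every $k$ there is a $k$--balanced accepting path [with at least $k$ marked transitions].

(ii) There are an accepting path $\pi$ and closed paths $c_1,\dots,c_q$, $q\ge0$, each through a state of $\pi$, such that $\Delta(\pi)=\sum_l\Delta(c_l)$ and, for every $(\alpha,\beta)\in\Pi$, the symbol $\alpha$ occurs in one of the closed paths if and only if $\beta$ does [and one of the closed paths contains a marked transition].
\end{lemma}

\begin{proof}
Assume (ii), and insert $2k-1$ copies of every $c_l$ into $\pi$. The value of $\Delta$ becomes $2k\Delta(\pi)$. If $\alpha$ and $\beta$ occur in the closed paths, both now occur at least $k$ times. If neither does, the corresponding coordinate of $\Delta$ is zero. So the new path is $k$--balanced, and the bracketed condition is clear.

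Assume (i), and split a path $\pi_r$ for $k=r!$ into a short path and simple cycles. Along a subsequence, the short path is constant and the multiplicity of each simple cycle is either constant or tends to infinity. Let $U$ be the set of cycles of the second kind. The number of occurrences of a symbol tends to infinity if the symbol occurs in $U$, and is constant otherwise. Hence, for $(\alpha,\beta)\in\Pi$, either both symbols occur in $U$ or neither does. In the bracketed case, $U$ contains a marked transition for the same reason.

Let $\Lambda\subseteq\mathbb Z^\Pi$ be the group generated by the vectors $\Delta(c)$, $c\in U$, and fix a path $\pi'$ of the subsequence. Along the subsequence, $\Delta(\pi')-\Delta(\pi_r)\in\Lambda$ and $\Delta(\pi_r)\in r!\,\mathbb Z^\Pi$. The class of $\Delta(\pi')$ in the finitely generated abelian group $\mathbb Z^\Pi/\Lambda$ is thus divisible by every positive integer, so it is zero. Write $\Delta(\pi')=\sum_{c\in U}\lambda_c\Delta(c)$, and choose $\mu\in\mathbb N$ with $\mu+\lambda_c\ge1$ for all $c$. Let $\pi$ be $\pi'$ with $\mu$ copies of every $c\in U$ inserted. Listing each $c$ exactly $\mu+\lambda_c$ times gives (ii).
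\end{proof}

\begin{theorem}\label{th:dec}
For every fixed signature without a knot, the existence of a decentralized critical observer and the existence of a decentralized diagnoser are decidable in $\mathrm{NL}$. Both problems are $\mathrm{PSPACE}$--complete when a signature without a knot is part of the input.
\end{theorem}

\begin{proof}
Let $\cA$ have $n$ states and $d$ symbols, and put $e=|\Pi|$. To check Lemma \ref{le:cycles}(ii), follow $\pi$ while adding up $\Delta$, and pause at states of $\pi$ to follow closed paths while subtracting $\Delta$. It is enough to remember the state on $\pi$, the state on the current closed path, the set of symbols met on closed paths, and whether a marked transition was met on them. So (ii) asks for a path of total weight zero, between prescribed sets of vertices, in a graph with $n_1=O(n^22^d)$ vertices and weights in $\{-1,0,1\}^e$.

If such a path exists, split it into a short path and simple cycles. The multiplicities of the distinct cycle weights solve a system of $e$ linear equations in $p\le(2n_1+1)^e$ unknowns, with integer data of absolute value at most $a=n_1^2$. By \cite{Papadimitriou}, a system of this form that is solvable in $\mathbb N^p$ has a solution with entries at most $p(ea)^{2e+1}$. Inserting cycles with these multiplicities into the short path gives a path of weight zero and length $(2en_1)^{O(e)}$. Such a path can be guessed step by step in space $O(e\log(2en_1))$.

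For a fixed signature, $d$ and $e$ are constants and $n$ is polynomial in the size of the network. The first claim follows, since NL is closed under complement \cite{Immerman}. In general $d$, $e$ and $\log n$ are polynomial, which gives PSPACE.

For hardness we reduce, as in \cite{Masopust}, from the emptiness of an intersection of finite automata over a common alphabet \cite{Kozen}. Add a common label that leads from the final states of each automaton to a new sink and loops there. Give the first automaton two such sinks, one of which is the only critical state. Let one site observe all labels, so that there is no knot. If the intersection is empty, the constant output $0$ is a critical observer. Otherwise there is no diagnoser.
\end{proof}

When the answer is positive, an observer is obtained by testing $\Ex_k\cap\Crit_0=\varnothing$, or $\Ex_k\cap\Crit_k=\varnothing$ for diagnosers, for $k=1,2,\dots$ and returning $\Obs^k$.

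\section{Undecidability in the presence of a knot}
\label{sec:undec}

We now show that every knot can encode a separation problem for two relations on words. There are two obstacles. First, machines that share a single label cannot send data to each other. We let them encode data in the relative frequencies of their labels, and irreducibility forces them to agree. Second, the sites may see far more than we want them to. We hide the surplus among decoys.

For a finite alphabet $A$, a word $y\in(\{1,2\}\times A)^*$ and $r\in\{1,2\}$, let $p_r(y)\in A^*$ list the letters of $y$ that have index $r$. A relation is \emph{rational} if it equals $\{(p_1(y),p_2(y)):y\in W\}$ for a regular language $W$. Two relations $\cR_0,\cR_1$ are \emph{separable} if there are morphisms $\psi_1,\psi_2$ from $A^*$ to finite monoids such that the images of $\cR_0$ and $\cR_1$ under $\psi_1\times\psi_2$ are disjoint. Separability is known to be undecidable, see \cite{BFM23}. We need the relations to be disjoint, so we include a proof, in the style of \cite{SW,Hunt}.

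\begin{lemma}\label{le:rel}
From a Turing machine one can compute disjoint rational relations $\cR_0,\cR_1$ that are separable if and only if the machine halts on the empty input.
\end{lemma}

\begin{proof}
We may assume that the machine is deterministic and has a one--sided tape. Write its configuration after $n$ steps as a word $C_n$ of length $n+1$. The partial map $f$ that appends a blank and performs one step is rational, and is undefined on halting configurations. Add two letters $\#$ and $\circ$. Let $\cR_0$ be the identity, and let $\cR_1$ consist of the pairs
\[
\bigl(U_0\#\cdots U_n\#\,{\circ}^{q},\ \ C_0\#f(U_0)\#\cdots f(U_{n-1})\#\,{\circ}^{q+|U_n|}\bigr),
\]
where $n,q\ge0$ and the $U_i$ are configurations. Both relations are rational. They are disjoint because $|U_n|\ge1$.

Suppose the machine does not halt, and let $\psi_1,\psi_2$ be given. Choose $q\geq 1$ such that $\psi_2({\circ}^q)$ is idempotent, and put $u=C_0\#\cdots C_{q-1}\#$. The pairs $(u{\circ}^q,u{\circ}^q)\in\cR_0$ and $(u{\circ}^q,u{\circ}^{2q})\in\cR_1$ have the same image.

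Suppose the machine halts in $C_t$. Let $\psi_1=\psi_2=\psi$ record a word truncated to length $|C_0\#\cdots C_t\#|$, together with its number of letters $\circ$ modulo $t+2$. Assume that a pair $(u,v)\in\cR_1$ has $\psi(u)=\psi(v)$. By induction, $U_i=C_i$ for $i\le\min(n,t)$: the earlier equalities imply that $v$ begins with $C_0\#\cdots C_i\#$, and hence so does $u$. Since $f(C_t)$ is undefined, $n\le t$. The numbers of letters $\circ$ in $u$ and $v$ then differ by $n+1\in[1;t+1]$, a contradiction.
\end{proof}

Fix relations as in the lemma, given by regular languages $W_0,W_1$ over $\{1,2\}\times A$. Fix a knot $S=\{\sigma_1,\dots,\sigma_s\}$, and put $\Gamma_i=\Sigma_i\cap S$ and $\Omega_j=O_j\cap S$. Call machine $i$ \emph{active} if $|\Gamma_i|\ge2$. Since $S$ is not single--reader, we can number the sites so that $\Omega_1$ and $\Omega_2$ are distinct, have at least two elements each, and are maximal under inclusion among the $\Omega_j$.

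\begin{lemma}\label{le:knot}
(i) The sets $S$ and $S\setminus\{\sigma\}$ are connected, and every label of $S$ belongs to an active machine.

(ii) Each set $S\setminus\Omega_j$ is nonempty and connected, and contains a neighbour of every label of $\Omega_j$.

(iii) There is an active machine $\kappa$ such that $\Gamma_\kappa$ is contained in no view and contains an observable label $a$.
\end{lemma}

\begin{proof}
Part (i) follows from irreducibility and $s\ge3$. In (ii), the set is nonempty because $S$ is not covered. The other two claims follow by using the cuts $\Omega_j$ and $\Omega_j\setminus\{\sigma\}$. For (iii), suppose first that $S$ has a hidden label. Then some edge in $S$ joins a hidden label to an observable one, and we take a machine containing both. Otherwise take any $\Gamma_\kappa$ that is contained in no view. All its labels are observable, so it has at least two.
\end{proof}

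\subsection*{Frequencies}
We define a finite set $V$ of vectors of positive integers indexed by $S$. An entry is \emph{fresh} if it is chosen as $4p$, for an odd prime $p$ not used before. Let $\flat\notin A$ be a new letter. The set $V$ consists of:
\begin{itemize}
\item the vector $\one$, all of whose entries are $1$;
\item a \emph{signal} $v^{r,\alpha}$, with all entries fresh, for each $r\in\{1,2\}$ and $\alpha\in A\cup\{\flat\}$;
\item a \emph{decoy} $d^{v,j}$ for each signal $v=v^{r,\alpha}$ and each site $j$ with $\Omega_j\ne\Omega_r$. It equals $v$ on $\Omega_j$ and has fresh entries elsewhere.
\end{itemize}
These vectors have three properties.

(V1) Each odd prime that occurs does so at one label only.

(V2) Distinct vectors of $V$ have distinct restrictions to $\Gamma_\kappa$.

(V3) For $r\in\{1,2\}$, the vector $\one$ and each signal $v^{r,\alpha}$ are identified within $V$ by their restrictions to $\Omega_r$.

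\noindent Property (V2) holds because every decoy has a fresh entry in $\Gamma_\kappa$. Property (V3) holds because, by the maximality of $\Omega_r$, every decoy of $v^{r,\alpha}$ has a fresh entry in $\Omega_r$.

Let $B$ be the largest entry of a vector of $V$, and put $R=4sB^{s+1}(2B)^s$. The \emph{phase} of $v\in V$ is the word
\[
\ph(v)=\bigl(\sigma_1^{v(\sigma_1)}\cdots\sigma_s^{v(\sigma_s)}\bigr)^R .
\]
We extend $\ph$ to finite and infinite sequences by concatenation. Let $Y\subseteq S$ with $|Y|\ge2$. In $P_Y(\ph(\xi))$ each phase occupies exactly $R|Y|$ maximal blocks of equal labels, so a finite automaton can divide this word into phases as it reads it. We say that a phase is \emph{closed} once a label of the next phase has been read. The restriction to $Y$ of the vector of a closed phase is known to the automaton.

\subsection*{The network}
Let $E$ be the set of decoys. Let $\theta$ be the regular substitution
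\[
\theta(r,\alpha)=(E^*v^{r,\alpha}E^*)^+\,(E^*v^{r,\flat}E^*)^+ ,
\]
and put $J_b=E^*\theta(W_b)\subseteq(V\setminus\{\one\})^*$ for $b\in\{0,1\}$. For $x\in V^*$, define $\dec_r(x)\in A^*$ as follows: keep only the signals $v^{r,\alpha}$, replace each by $\alpha$, merge consecutive equal letters, and then erase $\flat$. We have
\begin{equation}\label{eq:dec}
x\in J_b\quad\Longrightarrow\quad(\dec_1(x),\dec_2(x))\in\cR_b .
\end{equation}
In particular $J_0\cap J_1=\varnothing$.

The network $\cN$ consists of deterministic FSMs with no transitions labelled outside $S$.
\begin{itemize}
\item An inactive machine has one state, with a loop on the label of $\Gamma_i$ if there is one.
\item An active machine $i\ne\kappa$ generates the prefixes of $P_{\Gamma_i}(\ph(V^*))$.
\item Machine $\kappa$ generates the prefixes of $P_{\Gamma_\kappa}(\ph((J_0\cup J_1)\one^*))$.
\end{itemize}
Only machine $\kappa$ has critical states. It is critical exactly after the words that, for some $x\in J_1$, are prefixes of $P_{\Gamma_\kappa}(\ph(x\one^\omega))$ and contain at least $|\ph(x)|_a+2R$ occurrences of $a$. All these languages are effectively regular.

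Let $w$ be a trace of $\mathbf M(\cN)$. For each active $i$ choose an infinite sequence $\xi^i=\xi^i_1\xi^i_2\cdots$ in $V$ such that $P_{\Gamma_i}(w)$ is a prefix of $P_{\Gamma_i}(\ph(\xi^i))$. For $\kappa$ choose it of the form $\xi^\kappa=x\one^\omega$ with $x\in J_0\cup J_1$. Put $N_n(\sigma)=|\ph(\xi^\kappa_1\cdots\xi^\kappa_n)|_\sigma$. The next lemma says that the network cannot get far into a phase unless all machines have chosen the same vector for it.

\begin{lemma}\label{le:agree}
Let $n\ge1$, and suppose that $|w|_\sigma\ge N_{n-1}(\sigma)+R$ for some $\sigma\in S$. Then $\xi^i_l=\xi^\kappa_l$ on $\Gamma_i$ for all active $i$ and all $l\le n$, and $|w|_\tau>N_{n-1}(\tau)$ for all $\tau\in S$.
\end{lemma}

\begin{proof}
By induction on $n$, the sequences agree for $l<n$. Replace $w$ by its shortest prefix that satisfies the hypothesis, and put $\nu_\sigma=|w|_\sigma-N_{n-1}(\sigma)$. Then $\max_\sigma\nu_\sigma=R$.

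\emph{Step 1: all machines advance.} Suppose that an active machine $i$ has a label $\sigma$ with $\nu_\sigma>0$. Then it has entered its $n$th phase. It has not entered the next one, because a phase contains every label at least $R$ times. Hence
\begin{equation}\label{eq:ratio}
\Bigl|\frac{\nu_\sigma}{\xi^i_n(\sigma)}-\frac{\nu_\tau}{\xi^i_n(\tau)}\Bigr|\le1\qquad\text{for all }\sigma,\tau\in\Gamma_i .
\end{equation}
If $\nu_\sigma\ge2B$, this gives $\nu_\tau\ge\nu_\sigma/B-1\ge\nu_\sigma/(2B)$. Since $S$ is connected, $\nu_\tau\ge R/(2B)^s=4sB^{s+1}$ for every $\tau\in S$. This proves the last claim, and \eqref{eq:ratio} holds for every active machine.

\emph{Step 2: the machines agree on each label.} Consider a closed walk $\tau_0,\dots,\tau_g=\tau_0$ in $S$, with $g\le s$, and active machines $i_l$ with $\tau_{l-1},\tau_l\in\Gamma_{i_l}$. By \eqref{eq:ratio} and Step 1, each number
\[
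\frac{\nu_{\tau_{l-1}}}{\nu_{\tau_l}}\cdot\frac{\xi^{i_l}_n(\tau_l)}{\xi^{i_l}_n(\tau_{l-1})}
\]
differs from $1$ by at most $1/(4sB^s)$. Their product therefore differs from $1$ by less than $B^{-s}$. The factors $\nu$ cancel, and what remains is a fraction with denominator at most $B^s$. Hence
\begin{equation}\label{eq:cycle}
\prod_{l=1}^g\frac{\xi^{i_l}_n(\tau_l)}{\xi^{i_l}_n(\tau_{l-1})}=1 .
\end{equation}
Let $\sigma\in\Gamma_i\cap\Gamma_{i'}$ with $i,i'$ active. Since $S\setminus\{\sigma\}$ is connected, there is such a walk that leaves $\sigma$ through machine $i$, returns through machine $i'$, and avoids $\sigma$ in between. By (V1), comparing in \eqref{eq:cycle} the odd primes that occur at $\sigma$ gives $\xi^i_n(\sigma)=\xi^{i'}_n(\sigma)$. So there is a vector $y\in\mathbb N^S$ with $y=\xi^i_n$ on $\Gamma_i$ for every active $i$.

\emph{Step 3: $y\in V$.} Suppose that some $y(\sigma)$ is a fresh entry of a decoy $d=d^{v,j}$, so that $\sigma\notin\Omega_j$. Every active machine containing $\sigma$ has chosen $d$, so $y=d$ on all neighbours of $\sigma$ in $S$. The neighbours outside $\Omega_j$ again carry fresh entries of $d$. By Lemma \ref{le:knot}(ii), $y=d$.

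Otherwise each entry of $y$ comes from a unique signal or from $\one$. Within a single vector of $V$, all entries of this kind have the same source. So adjacent labels have the same source, and by connectedness $y$ is that source.

Finally, $y$ and $\xi^\kappa_n$ agree on $\Gamma_\kappa$, so they are equal by (V2).
\end{proof}

\begin{lemma}\label{le:yes}
The network $\cN$ is critically observable, and it never leaves its set of critical states after entering it. If $\cR_0$ and $\cR_1$ are separable, it has a decentralized critical observer.
\end{lemma}

\begin{proof}
Keep the notation above, and put $\nu=|w|_a-|\ph(x)|_a$. If some $x'\in J_1$ witnesses that the state after $w$ is critical, then $P_{\Gamma_\kappa}(w)$ closes all the phases of $x'\one$. Hence $x'=x$ by (V2). So the state after $w$ is critical if and only if $x\in J_1$ and $\nu\ge2R$. In that case every extension of $w$ has the same $x$ and is critical too.

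Let $r\in\{1,2\}$, and choose an active machine $i$ with $\Omega_r\subseteq\Gamma_i$. Site $r$ reads a prefix of $P_{\Omega_r}(\ph(\xi^i))$. If it has closed $n$ phases, the hypothesis of Lemma \ref{le:agree} holds for $n$. Indeed, by induction the first $n-1$ phases agree with those of $\xi^\kappa$, and the $n$th contributes at least $R$ further occurrences of each label of $\Omega_r$. The phases closed by site $r$ are therefore restrictions of those of $x\one^\omega$. By (V3), the site knows how many of them equal $\one$. Call this number $c_r$. If $c_r\ge1$, the closed phases determine $\dec_r(x)$, again by (V3).

For $l\ge1$, Lemma \ref{le:agree} with $n=|x|+l$ gives
\[
\nu\ge lR\ \Longrightarrow\ c_1,c_2\ge l-1,\qquad\qquad c_1\ge l\ \Longrightarrow\ \nu>(l-1)R .
\]
Moreover $4R$ divides $|\ph(x)|_a$. It follows that $\nu\ge2R$ if and only if
\begin{equation}\label{eq:time}
[c_1\ge1]\wedge[c_2\ge1]\wedge\bigl([c_1\ge3]\vee[(|w|_a\bmod4R)\ge2R]\bigr).
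\end{equation}
By \eqref{eq:dec} and the disjointness of the relations, the state after $w$ is critical if and only if \eqref{eq:time} holds and $(\dec_1(x),\dec_2(x))\in\cR_1$. This condition depends only on $P_{\Sigma_o}(w)$, so $\cN$ is critically observable.

Suppose that $\psi_1,\psi_2$ separate the relations. Site $r\in\{1,2\}$ computes $\min(c_r,3)$ and the image under $\psi_r$ of the word decoded so far. A site that observes $a$ counts it modulo $4R$. All this takes finite memory. The coordinator outputs $1$ if \eqref{eq:time} holds and the pair of images belongs to $(\psi_1\times\psi_2)(\cR_1)$.
\end{proof}

\begin{lemma}\label{le:no}
If $\cN$ has a decentralized diagnoser, then $\cR_0$ and $\cR_1$ are separable.
\end{lemma}

\begin{proof}
Let the diagnoser have delay $D$. For $x\in V^*$, let $\varphi_j(x)$ be the transformation of $Z_j$ induced by $P_{O_j}(\ph(x))$. Then $\varphi=(\varphi_1,\dots,\varphi_m)$ is a morphism to a finite monoid. The word $\ph(x\one^{D+2})$ belongs to $\Safe$ if $x\in J_0$, and to $\Crit_D$ if $x\in J_1$. Hence
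\begin{equation}\label{eq:sep}
\varphi(J_0)\cap\varphi(J_1)=\varnothing .
\end{equation}

Let $H=\varphi(E^*)$, and let $e=(e_1,\dots,e_m)=\varphi(\eta)$, with $\eta\in E^*$, be an idempotent in the minimal ideal of $H$. As in every finite monoid, $eHe$ is then a group with identity $e$. Let $g$ be its order. For a signal $v$ put $\bar v=(\eta v\eta)^g$, and define a morphism $\lambda$ by $\lambda(r,\alpha)=\bar v^{r,\alpha}\,\bar v^{r,\flat}$. Then $\eta\lambda(W_b)\subseteq J_b$. Moreover
\[
\psi_r(\alpha_1\cdots\alpha_n)=\varphi\bigl(\eta\,\lambda(r,\alpha_1)\cdots\lambda(r,\alpha_n)\bigr)
\]
defines a morphism from $A^*$ to the finite monoid $e\varphi(V^*)e$, whose identity is $e$.

Let $v=v^{r,\alpha}$ be a signal and let $\Omega_j\ne\Omega_r$. Site $j$ cannot distinguish $v$ from $d^{v,j}$, so
\[
\varphi_j(\bar v)=\varphi_j(\eta\,d^{v,j}\eta)^g=e_j .
\]
Now let $y\in(\{1,2\}\times A)^*$. If $\Omega_j=\Omega_r$ for some $r\in\{1,2\}$, then $\varphi_j(\eta\lambda(y))$ is the $j$th component of $\psi_r(p_r(y))$. For every other site it is $e_j$. Thus $\varphi(\eta\lambda(y))$ is determined by the pair $(\psi_1(p_1(y)),\psi_2(p_2(y)))$. By \eqref{eq:sep}, a word of $W_0$ and a word of $W_1$ never give the same pair.
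\end{proof}

\begin{theorem}\label{th:undec}
For every fixed signature with a knot, the existence of a decentralized critical observer and the existence of a decentralized diagnoser are undecidable, and complete for the recursively enumerable sets. Hardness holds even for critically observable networks of deterministic FSMs that never leave their set of critical states after entering it.
\end{theorem}

\begin{proof}
Checking a given observer for a given delay amounts to two inclusions of regular languages, so both problems are recursively enumerable. The network $\cN$ is computable from the Turing machine of Lemma \ref{le:rel}. If the machine halts, $\cN$ has a decentralized critical observer by Lemma \ref{le:yes}. Otherwise it has no decentralized diagnoser by Lemma \ref{le:no}.
\end{proof}

\begin{corollary}
For a signature with a knot, no computable function of the size of the network bounds the size of a smallest decentralized critical observer, over the networks that have one.
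\end{corollary}

\begin{proof}
Such a bound would allow an exhaustive search, contradicting Theorem \ref{th:undec}.
\end{proof}

In contrast, the central observer of $N$ machines with at most $n$ states each has at most $2^{n^N}$ states.

\section{Signatures for which decentralization is always possible}
\label{sec:free}

A \emph{cluster} is a class of machines under the equivalence generated by sharing a hidden label. Call a signature \emph{transparent} if the observable labels of each cluster are contained in a single view. Part (i) of the next theorem is the decomposition of \cite{Pola} applied to clusters. Part (ii) shows that its conclusion extends to no other signature, whatever coordinator is used.

\begin{theorem}\label{th:free}
(i) If the signature is transparent, every network satisfying \eqref{eq:central} has a decentralized observer with delay $D$ whose coordinator is the OR of local binary outputs.

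(ii) If the signature is not transparent, some critically observable network of this signature has no decentralized diagnoser.
\end{theorem}

\begin{proof}
(i) Let $M_I$ be the composition of the machines of a cluster $I$, and let $\Sigma_I$ be its alphabet. Distinct clusters share only observable labels. By \eqref{eq:safe} and gluing, a word $y\in\Sigma_o^*$ belongs to $P_{\Sigma_o}(\Safe)$ if and only if $P_{\Sigma_I}(y)\in P_{\Sigma_o}(\Safe(M_I))$ for every $I$. Assign each of these regular conditions to a site whose view contains $\Sigma_I\cap\Sigma_o$. A site outputs $1$ when one of its conditions fails. The OR of the outputs is $0$ exactly when the observed word is in $P_{\Sigma_o}(\Safe)$, and \eqref{eq:central} gives the claim.

(ii) Choose a cluster, and a minimal set $Y$ of its observable labels that is contained in no view. Then $|Y|\ge2$.

Suppose first that $|Y|\ge3$. We exhibit a knot, so that the claim follows from Section \ref{sec:undec} applied to a Turing machine that does not halt. Every pair in $Y$ lies in a view. Hence $Y$ is a clique, and no set containing $Y$ is single--reader. If the cluster has no hidden label, it is a single machine and $Y$ is a knot. Otherwise its hidden labels form a connected set that contains a neighbour of every label of $Y$. Let $H$ be a minimal subset with these two properties, and put $S=Y\cup H$. The set $S$ is not covered. It is connected, and remains so when observable labels are removed. For $h\in H$, every component of $H\setminus\{h\}$ contains a neighbour of $Y$, since otherwise it could be deleted from $H$. So $S\setminus\{h\}$ is connected as well, and $S$ is a knot.

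Now let $Y=\{a,b\}$. Take a shortest path $a=\tau_0,\tau_1,\dots,\tau_n=b$ in $G$ whose inner labels are hidden. It has no chord, so we can choose a different machine containing each of its edges. For $l\in[1;n-1]$, the machine of $\{\tau_l,\tau_{l+1}\}$ generates the prefixes of $(\tau_l\tau_{l+1})^*$. The machine of $\{a,\tau_1\}$ generates the prefixes of $\tau_1^na^*\cup a\tau_1^na^*$, and is critical exactly after the words of $\tau_1^na^+$. There are no other critical states. The remaining machines allow the labels of the path freely, and all other labels are disabled.

In any trace, the number of occurrences of $\tau_1$ minus that of $b$ lies in $[0;n-1]$. Hence the current state is critical if and only if the observed word begins with $b$ and contains $a$. The network is therefore critically observable. On the other hand, with $u=(\tau_1\cdots\tau_n)^n$ we have $ua^{D+1}\in\Crit_D$ and $aua^D\in\Safe$ for every $D$. No view contains both $a$ and $b$, so these two words have the same projection on every view.
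\end{proof}

By Theorem \ref{th:free}(i) and Section \ref{sec:undec}, a transparent signature has no knot. Every signature thus belongs to exactly one row of Table \ref{tab}.

\begin{table}[h]
\centering
\small
\begin{tabular}{lll}
\hline
Signature & Critical observability suffices & Existence problem\\
\hline
transparent & yes, with an OR coordinator & in NL\\
not transparent, no knot & no & in NL\\
with a knot & no & undecidable\\
\hline
\end{tabular}
\medskip
\caption{Decentralized critical observers for a fixed signature.}
\label{tab}
\end{table}

\section{An application to common network structures}
\label{sec:appl}

The first three examples use standard sensing.

\begin{example}[Trees]
Place the machines on a tree, and suppose that each label belongs to one machine or to two adjacent machines. Assume that each link either is entirely observable or consists of one hidden label. Then every link is a cut, so every irreducible set lies in some $\Sigma_i$ and is single--reader. The existence problems are in NL for each such signature, whatever the private alphabets are.
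\end{example}

\begin{example}[Rings]
Let $N\ge3$ and $\Sigma_i=\{\sigma_i,\sigma_{i+1}\}$, with indices modulo $N$. The only irreducible set with at least three labels is $\Sigma$. It is a knot exactly when some label is hidden and at least two machines have both labels observable. A ring of four machines with one hidden label therefore has undecidable existence problems. Hiding a second label puts them in NL. Thus the difficulty is not monotone in the set of hidden labels.
\end{example}

\begin{example}[Two machines]
Let $N=2$, and suppose that the two views are incomparable and have at least two labels each. If the machines share a hidden label and at least one further label, then $\Sigma$ is a knot. Otherwise $\Sigma_1\cap\Sigma_2$ is a cut and there is no knot. For instance, the alphabets $\{a,c,h\}$ and $\{b,c,h\}$, with only $h$ hidden, give undecidable problems.
\end{example}

\begin{example}[A single plant]\label{ex:mono}
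If $N=1$, every set is irreducible and every covered set is single--reader. The existence problems are decidable if and only if one view contains all the views that have at least two labels.
\end{example}

\section{Discussion}
\label{sec:disc}

For finite--state local observers with a static coordinator, we have shown that the existence problem is either in NL or undecidable, according to whether the signature has a knot. We close with the connections to earlier work.

\emph{Networks.} The architecture and the fully observed case are due to \cite{Pola}, where an extension to decentralized diagnosis is proposed as future work. Masopust \cite{Masopust} proved that critical observability of networks with hidden labels is PSPACE--complete. That result concerns a central observer. By Theorem \ref{th:dec}, in the absence of knots the decentralized question lies in the same class. Ye and Dague \cite{YD} studied joint diagnosability of networks, where local memory is unrestricted. They showed that it is undecidable with unobservable communication and decidable with observable communication.

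\emph{A single plant.} Decentralized diagnosis with a coordinator goes back to \cite{DLT}, and several decentralized observation problems are formulated in \cite{Tripakis05}. If sites report their entire observations, observability and diagnosability are undecidable \cite{Tripakis04,ST}. Requiring that one site always knows the answer gives a decidable problem \cite{TR}. Yin \cite{Yin} proved undecidability for binary decisions combined by XOR, again with unrestricted local memory. These negative results exhibit architectures on which a problem is undecidable. To our knowledge, no classification of all signatures was available.

\emph{Separability.} For a single plant, the existence of an observer amounts to separating two rational relations by a recognizable one. Choffrut and Grigorieff \cite{CG} proved this decidable in $A^*\times\mathbb N^m$, which gives the decidability of the critical observer problem in Example \ref{ex:mono}. Further developments are in \cite{CCLP,RKZ}, and Lemma \ref{le:cycles} is an automaton version of \cite[Proposition 4.5]{RKZ}. Barcel\'o, Figueira and Morvan \cite{BFM27} recently proved undecidability for automatic relations. Up to encoding, this is the case of one plant and two sites with a common clock. Hiding structure from a finite monoid by idempotent padding, as in Lemma \ref{le:no}, is in the spirit of \cite{Kopczynski}. Passing from local to global consistency along a tree is familiar in distributed diagnosis, see \cite{SuWonham}.

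The two steps specific to networks are Lemma \ref{le:repair}, which repairs approximate agreement along cuts, and Lemma \ref{le:agree}, which forces exact agreement inside a knot. They show that the decidable cases of \cite{Pola} and \cite{CG} can be combined along cuts, and that no other signature is decidable.

The classification concerns finite--state sites that do not communicate and whose views each lie within one machine. It leaves open the corresponding questions for sites with unbounded memory, and for sites that exchange their states on shared labels.

\end{document}
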